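# Testability pruning of closed connected subgraphs saves at most a square root under Fisher's test

Claude

*Autonomous unpublished manuscript*

## Abstract

When binary covariates sit on the vertices of a graph, each closed connected subgraph defines a new covariate that can be tested against a phenotype. Methods such as CALDERA use Tarone's testability both to prune the search and to lower the multiple testing correction. We determine how much this can achieve for Fisher's exact test. If there are $N$ closed connected subgraphs, every search pruned by testability at level $\alpha$ visits at least $\sqrt{\alpha N/2}$ of them. With balanced classes and fixed $\alpha$, Tarone's correction factor is likewise at least $\sqrt N$, up to a factor polynomial in the input size. Both bounds are attained, up to polylogarithmic factors, on planar graphs of maximum degree three. On these graphs CALDERA, as specified, visits $N/\mathrm{polylog}\,N$ subgraphs, so its number of visits can be improved quadratically and no further. For independent covariates of a fixed frequency on a graph of bounded degree, and classes that are not too small, we show that with high probability testability saves only a polylogarithmic factor.

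## 1 Introduction

In bacterial genome-wide association studies, one resistance gene is often spread over many vertices of a De Bruijn graph. It is then natural to test whole subgraphs rather than single vertices. Sese et al. [2014] and the CALDERA paper [CAL] limit the resulting number of tests in two ways. Closure keeps one representative among nested subgraphs that define the same covariate. Testability [Tarone, 1990] discards covariates that are too close to constant to be significant, and lets the search skip entire branches.

How much does the second device add to the first? The answer bounds every future improvement of the pruning strategy. It also measures the loss from not pruning at all, which matters because closed connected subgraphs can be listed with polynomial delay [Haraguchi and Nagamochi, 2020] by the kind of top-down method that [CAL] sets aside.

The evidence so far is mostly experimental [Terada et al., 2013, Minato et al., 2014]. For patterns that need not be closed, Sugiyama et al. [2015] observed Tarone's factor levelling off while Bonferroni's grew exponentially. In frequent pattern mining, Mannila and Toivonen [1997] expressed the cost of a pruned search through the border of the frequent sets, and Boros et al. [2003] compared the two sides of that border. Our counting arguments borrow this use of a border. Lhote et al. [2005] estimated average numbers of frequent and closed itemsets in random data. We know of no earlier tight comparison between Tarone's factor and the total number of closed patterns.

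**Contributions.** For Fisher's test, we prove lower bounds on the size of any pruned search (Theorem 1) and on Tarone's factor (Theorem 2, with a condition on the threshold if the classes are unbalanced). We construct inputs that attain both bounds and on which CALDERA misses almost all of the available pruning (Theorem 3). We then consider i.i.d. samples. With balanced classes, rare covariates attain the worst-case growth rate over a range of exponentially small thresholds (Theorem 4). Independent common covariates on graphs of bounded degree leave only a polylogarithmic gain (Theorem 5). Proofs are in Supplementary S-1.

**Notation and goal.** There are $n$ samples, split by the phenotype into classes of sizes $1\le n_1\le n_2$. Logarithms are in base 2 and $H$ is the binary entropy. We set
$$\rho=n_1/n,\qquad \gamma=1/\log(1/\rho)\in(0,1],$$
so that $\gamma=1$ for balanced classes. The level is $\alpha\in(0,1)$.

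The connected graph $G$ has $p$ vertices. Vertex $v$ *carries* a set $I(v)$ of samples, and $V_i$ is the set of vertices carrying sample $i$. We identify subgraphs with nonempty vertex sets. A subgraph $S$ has *pattern* $I(S)=\bigcup_{v\in S}I(v)$, of size $x_S$, and it *misses* the other samples. Its set of outside neighbours is $Ne(S)$.

**Definition 1.** A connected subgraph $S$ is a *closed connected subgraph* (CCS) if $I(v)\not\subseteq I(S)$ for all $v\in Ne(S)$. The set of CCSs is $\mathcal C$.

The closure $cl(T)$ of a connected subgraph $T$ is the component containing $T$ in the graph induced on $\{v:I(v)\subseteq I(T)\}$. Two facts follow, and we use them throughout:

- A CCS is determined by its pattern and any one of its vertices.
- If $T\subseteq S\in\mathcal C$, then $cl(T)\subseteq S$.

Our goal is to compare $|\mathcal C|$, which is both Bonferroni's factor and the size of an unpruned search, with its counterparts under testability.

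## 2 Bounding the gain from testability

### 2.1 Minimal p-values and pruned searches

The two-sided Fisher p-value $\mathrm{pv}(S)$ is the total probability of the tables that have the observed margins and are no more probable than the observed table. Its least attainable value $p^*(S)$ depends only on $x_S$. The hypergeometric law is strictly log-concave, so
$$\psi(x_S)\le p^*(S)\le2\psi(x_S),$$
where $\psi(x)$ is the probability of the least likely table. We have $\psi(n-x)=\psi(x)$ and
$$\psi(x)=\binom{n_1}{x}\Big/\binom nx\quad(x\le n_1),\qquad \psi(x)=\binom{x}{n_1}\Big/\binom n{n_1}\quad(n_1\le x\le n/2).$$
Thus $\psi$ decreases on $[0,n_1]$ and increases on $[n_1,n/2]$. Moreover,
$$\psi(x)\le\rho^x\ \text{ for }x\le n_1,\qquad \psi(x)\le2^{-\min(x,\,n-x,\,n_1)}\ \text{ for all }x.\tag{1}$$

The *Tarone factor* of a family of CCSs is the least $k\ge1$ such that at most $k$ of its members have $p^*\le\alpha/k$. We write $k_0$ for the Tarone factor of $\mathcal C$, and call $S$ *testable* if $p^*(S)\le\alpha/k_0$.

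**Definition 2.** A *pruned search* generates, or *visits*, elements of $\mathcal C$ subject to three rules.

1. It holds an integer $k\ge1$ that never exceeds the Tarone factor of the CCSs visited so far.
2. It may *prune* a visited $S$ only if $x_S\ge n_2$ and $p^*(S)>\alpha/k$.
3. It stops only when every unvisited CCS contains a pruned one.

Rule 2 is the criterion of [CAL, Figure S5]. The definition allows any order of exploration and does not require a tree.

### 2.2 A lower bound on the number of visits

**Theorem 1.** *On every input, a pruned search that visits $W$ subgraphs satisfies*
$$|\mathcal C|\le W\,(2W/\alpha)^\gamma .$$
*In particular, $W\ge\sqrt{\alpha|\mathcal C|/2}$.*

The reason is that a pruned subgraph misses only logarithmically many samples, so few closed subgraphs can contain it. As a consequence, listing all of $\mathcal C$ with polynomial delay takes time $\mathrm{poly}(n,p)\,W^2/\alpha$, where $W$ is the size of the best pruned search.

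### 2.3 A lower bound on Tarone's factor

Bounding $k_0$ takes more work. Subgraphs with very small patterns are also non-testable, and adding one vertex can jump across the whole testable range. The following lemma handles both difficulties.

**Lemma 1.** *Let $0\le c\le d<n/3$ be integers, and let $M$ be the number of CCSs with $d<x_S<n-d$. At most $np(M+1)\binom dc$ CCSs have $\min(x_S,n-x_S)=c$.*

Call a threshold $t\in(0,1)$ *regular* if $n_1=n_2$ or $t\ge2\psi(\lfloor n/2\rfloor)$. The second condition ensures that a covariate present in half of the samples can be significant. It holds whenever $t\ge2^{1-n_1}$.

**Theorem 2.**

*(i) If $\alpha/k_0$ is regular, then $|\mathcal C|\le3(n+1)^2\,p\,(2k_0/\alpha)^{1+\gamma}$.*

*(ii) If $t$ is regular and $\sum_{S\in\mathcal C}\Pr(\mathrm{pv}(S)\le t)\le\alpha$ under a uniform permutation of the phenotypes, then $|\mathcal C|\le3(n+1)^4\,p\,(2/t)^{1+\gamma}$.*

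Part (ii) shows that the exponent $1+\gamma$ persists when Tarone's rule is replaced by the exact union bound at a common threshold.

### 2.4 Inputs on which CALDERA misses the pruning

CALDERA traverses a tree on $\mathcal C$ that depends on a numbering of the samples and vertices. Let $i_S$ be the highest-numbered sample carried by some but not all vertices of $S$. The parent of $S$ is one of the components of $S\setminus V_{i_S}$, or the empty root if there is no such sample [CAL, Definition 2]. All children of every unpruned node are generated [CAL, Algorithm S-1].

We compare it with the standard extension of closed sets by one element [Uno et al., 2004, Boley et al., 2010]. A *step* leads from $S$ to $cl(S\cup\{v\})$ for some $v\in Ne(S)$. The *step search* first visits every $cl(\{v\})$. It then processes each visited CCS once, in any order, with $k$ equal to the Tarone factor of the visited CCSs. It prunes the CCS if rule 2 allows, and otherwise visits all new CCSs one step away. Every CCS is reached by a chain of steps inside itself, so this is a pruned search.

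**Theorem 3.** *Fix $\alpha$, a rational $\rho\in(0,1/2]$ and $\beta\in[0,1]$. There is a sequence of inputs with class proportion $\rho$, on planar graphs of maximum degree three, such that $k_0\to\infty$, the threshold $\alpha/k_0$ is regular, $n\le\mathrm{polylog}\,k_0$ and $p=k_0^{\beta+o(1)}$. If $\beta=0$, then $p\le\mathrm{polylog}\,k_0$. On these inputs:*

*(i) $|\mathcal C|\ge p\,k_0^{1+\gamma}/\mathrm{polylog}\,k_0$;*

*(ii) CALDERA visits at least $|\mathcal C|/\mathrm{polylog}\,k_0$ subgraphs, for every numbering and every order of traversal;*

*(iii) the step search visits at most $p\,k_0\,\mathrm{polylog}\,k_0$ subgraphs.*

So Theorem 2(i) is tight in both $p$ and $k_0$ over this range, and the case $\beta=0$ shows that Theorem 1 is tight. For balanced classes and $\beta=0$, CALDERA makes about $k_0^2$ visits where about $k_0$ suffice. Since CALDERA never visits more than $|\mathcal C|$ subgraphs, Theorem 1 rules out a larger exponent.

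## 3 Random data

### 3.1 Rare covariates

The samples in Theorem 3 are designed, whereas [CAL] assumes that they are i.i.d. The limit is also reached under that assumption, and we can give the exact growth rate when $\log k_0$ is proportional to $n$. For $0<\delta<1/3$, let
$$\kappa(\delta)=H(\delta)-\tfrac12H(2\delta),\qquad \Phi(\delta)=\max_{0\le z\le\delta}\min\{H(z),\ \kappa(\delta)+\delta H(z/\delta)\}.$$
If $n_1/n\to1/2$, then $\psi(\lfloor\delta n\rfloor)=2^{-(\kappa+o(1))n}$. Thus $\delta n$ is the margin needed for testability at threshold $2^{-\kappa n}$.

**Theorem 4.** *Fix $\alpha$ and $\delta\in(0,1/3)$, and let $n\to\infty$.*

*(i) If $n_1/n\to1/2$, $\log p=o(n)$ and $k_0\le2^{(\kappa+o(1))n}$, then $|\mathcal C|\le2^{(\Phi+o(1))n}$.*

*(ii) There are stars with $p=n^{1+o(1)}$ vertices, and sample distributions with a fair-coin phenotype, for which $n$ i.i.d. samples give $k_0\le2^{(\kappa+o(1))n}$ and $|\mathcal C|\ge2^{(\Phi-o(1))n}$ with probability tending to one.*

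As $\delta\to0$, we have $\kappa/\delta\to1$ and $H(\delta/2)/\delta\to\infty$. Hence $\Phi=\kappa+\delta$ for small $\delta$, and $\Phi/\kappa\to2$.

### 3.2 Common covariates on graphs of bounded degree

The independent Bernoulli model of [CAL, Section S-3.3] behaves very differently once degrees are bounded.

**Theorem 5.** *For every $\Delta\ge2$ and $\pi\in(0,1)$ there is a constant $B$ with the following property. Let $G$ have maximum degree at most $\Delta$, and let each vertex carry each sample independently with probability $\pi$. Put $\Lambda=\log(np/\alpha)$ and assume $n_1\ge B\Lambda$. With probability at least $1-1/\Lambda$, both $k_0$ and the number of visits of every pruned search are at least $|\mathcal C|/\Lambda^B$.*

The benchmark of [CAL] is close to this model but is not covered by it. Its degrees are bounded only on average, and a tenth of its vertices carry a planted signal.

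## 4 Discussion

Once subgraphs are closed, testability under Fisher's test gives at most a polynomial saving in the search, with optimal exponent $1+\gamma$. A square root can still matter greatly in practice, and our bounds do not predict running times on a given dataset.

Theorem 3 shows that a tree in which children contain their parents need not deliver this saving. Almost all subgraphs in the family we construct are non-testable children of testable nodes, so CALDERA generates them before it applies its test. This concerns Algorithm S-1 as written. We have not analysed variants that prune inside the routine generating the children.

Our lower bounds do not cover stratified tests, weighted thresholds, or permutation procedures that exploit the dependence between tests.

## S-1 Proofs

### S-1.1 Theorem 1: few CCSs contain a pruned one

By rule 1, $k\le W$ at all times. Suppose $S$ is pruned and misses $c$ samples. Then $c\le n_1$, and (1) gives $2\rho^c\ge p^*(S)>\alpha/W$. Therefore
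$$2^c=(\rho^{-c})^\gamma<(2W/\alpha)^\gamma.$$
A CCS containing $S$ is determined by which of these $c$ samples it misses. So at most $2^c$ CCSs contain $S$, including $S$ itself. Every CCS is either visited and unpruned, or contains a pruned CCS. Summing over the visited CCSs gives the first bound. The second follows from $\gamma\le1$. ∎

### S-1.2 Lemma 1: counting CCSs with extreme patterns

Call a vertex or a CCS *light* if its pattern has at most $d$ samples, *heavy* if it has at least $n-d$, and *central* otherwise. Since $2d<n-d$, the union of two light patterns is not heavy.

**Heavy CCSs.** A *seed* is a heavy CCS that has the form $cl(\{v\})$ or is one step from a central CCS. There are at most $p(M+1)$ seeds.

Every heavy CCS $S$ contains a seed. To see this, let $u$ be a vertex of $S$ with a largest pattern, and go from $cl(\{u\})$ to $S$ by steps inside $S$. If $cl(\{u\})$ is heavy, it is a seed. Otherwise the first heavy term is $cl(T\cup\{v\})$, with $T$ not heavy. If $T$ were light, then $u\in T$ would be light, hence so would $v$, and this term would not be heavy. So $T$ is central and the term is a seed.

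A seed misses at most $d$ samples. It therefore lies in at most $\binom dc$ CCSs that miss exactly $c$ samples. The number of such CCSs is at most $p(M+1)\binom dc$.

**Light CCSs.** Fix a vertex $v$, and let $U$ be inclusion-maximal among the light CCSs containing $v$.

If $U$ has no light neighbour, it is the component of $v$ in the graph induced on the light vertices. There is at most one such $U$.

Otherwise let $u\in Ne(U)$ be light. Choose an inclusion-minimal CCS $T$ with $U\subsetneq T\subseteq cl(U\cup\{u\})$. Then $x_T\le2d$, and $T$ is not light by the maximality of $U$. So $T$ is central.

Pick $i\in I(T)\setminus I(U)$, and let $U'$ be the component of $v$ in $T\setminus V_i$. Then $U\subseteq U'\subsetneq T$. The subgraph $U'$ is closed: a neighbour inside $T$ carries $i$, and a neighbour outside $T$ carries a sample outside $I(T)$. By the minimality of $T$, we get $U'=U$. Hence $U$ is determined by $(v,T,i)$.

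For each $v$ there are thus at most $1+2dM$ choices of $U$. A CCS containing $v$ with exactly $c$ samples lies in one of them, and is determined by a $c$-subset of $I(U)$. This gives at most $p(1+2dM)\binom dc$ CCSs with $c$ samples.

The two counts add up to $p\,(2+(2d+1)M)\binom dc\le np(M+1)\binom dc$. ∎

### S-1.3 Theorem 2: lower bound on the correction

Let $t$ be regular, let $K=2/t$, and let $M_t$ be the number of CCSs with $p^*\le t$. We first show that
$$|\mathcal C|\le3(n+1)^2\,p\,\max(M_t,K)\,K^\gamma.\tag{2}$$

If $n_1=n_2$ and $t<2\psi(n/2)$, then $K>\binom n{n/2}\ge2^n/(n+1)$, and (2) follows from $|\mathcal C|\le p2^n$. We may therefore assume $\psi(\lfloor n/2\rfloor)\le1/K$.

Let $d$ be the largest integer in $[0,n_1]$ with $\psi(d)>1/K$. By (1), $2^d\le K^\gamma$. By the shape of $\psi$, every CCS with $d<x_S<n-d$ has $p^*\le2/K=t$. There are at most $M_t$ of these.

**Case $d<n/3$.** Summing Lemma 1 over $c$ gives $|\mathcal C|\le M_t+np(M_t+1)K^\gamma$, which implies (2).

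**Case $d\ge n/3$.** Put $\delta=d/n\in[1/3,1/2]$. Each pattern belongs to at most $p$ CCSs, so
$$|\mathcal C|\le M_t+2p\sum_{c\le d}\binom nc\le M_t+2p\,2^{nH(\delta)}.$$
We have $d/n_1\ge2\delta\ge1-\delta\ge1/2$, so $H(d/n_1)\le H(\delta)$. The entropy bounds on binomial coefficients give
$$1/K<\psi(d)\le(n+1)\,2^{n_1H(d/n_1)-nH(\delta)}\le(n+1)\,2^{-(1-\rho)nH(\delta)}.$$
For $\rho\le1/2$ we have $\log(1/\rho)\le1/\rho-1$, which is equivalent to $1/(1-\rho)\le1+\gamma$. Hence $2^{nH(\delta)}\le(n+1)^2K^{1+\gamma}$, and (2) follows.

**Proof of (i).** Take $t=\alpha/k_0$ in (2). Then $M_t\le k_0\le K$.

**Proof of (ii).** Suppose $p^*(S)\le t$, and let $u$ be the largest attainable p-value that is at most $t$. The tables with p-value at most $t$ have total probability $u$.

Since $t<1$, some remaining table is adjacent to one of these. The probabilities of adjacent tables differ by a factor of at most $n^2$. So the least likely remaining table has probability at most $n^2u$, and at most two tables share that probability. The next attainable p-value exceeds $t$ and is at most $(1+2n^2)u$.

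Thus $\Pr(\mathrm{pv}(S)\le t)\ge t/(1+2n^2)$. Summing over $S$ gives $M_t\le(1+2n^2)\alpha/t\le(n+1)^2K$, and (2) concludes. ∎

### S-1.4 Theorem 3: a chain of bubbles

The graph repeatedly selects a few samples and offers one chance to cover each of them. A connected subgraph that uses two of these chances must contain a whole selection, which leaves it with few missed samples.

**Parameters.** Let $L$ be large, and write $\mathrm{poly}$ for $L^{O(1)}$. Set
$$q=L^{\lceil4/\gamma\rceil},\qquad b=\max\{1,\lfloor\beta L/(1+\beta)\rfloor\},\qquad Q=q^{L-b},\qquad s=\lceil\gamma\log Q\rceil .$$
Then $b\le L/2$ and $2L\log L\le s=O(L\log L)$. Choose integers $w_1,\dots,w_L\ge\log L$ with sum $s$.

Let $D\ge2$ be the denominator of $\rho$, and take $n=Dqs$ and $n_1=\rho n\ge qs$. Label $qs$ of the samples by triples $(\ell,a,j)$, with $\ell\in[L]$, $a\in[q]$ and $j\in[w_\ell]$. All other samples are carried by every vertex.

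**The graph.** A *bubble* on $P\subseteq[L]$ has two *junctions*, which carry no triple, and one *branch* for each $f\in[q]^P$. The branch $f$ is adjacent to both junctions. It carries the triples $(\ell,a,j)$ with $\ell\in P$ and $a\ne f_\ell$.

Partition $[L]$ into $X,Y,Z$ with $|X|=|Y|=b$. A *lap* is a chain of bubbles, consecutive ones sharing a junction, in this order:

1. one bubble on $X$;
2. one bubble on $\{\ell\}$ for each $\ell\in Z$;
3. one bubble on $Y$;
4. again one bubble on $\{\ell\}$ for each $\ell\in Z$.

Concatenate $s$ laps, indexed by the pairs $(\ell,j)$. To the first junction of lap $(\ell,j)$, attach a *leaf* carrying the triples $(\ell,a,j)$ for all $a\in[q]$. This graph is planar and has $\mathrm{poly}$ junctions.

Finally, replace each junction by a path with one vertex for each incident edge, in the cyclic order of a planar drawing. Give these vertices the pattern of the junction. The result is planar with maximum degree three, and $q^b\le p\le q^b\,\mathrm{poly}$. A CCS contains all or none of each such path, so we continue to treat the path as one junction. Every CCS contains a junction and has $x_S\ge n-qs\ge n_2$.

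**Incomplete CCSs are few.** A subgraph *covers* $\ell$ if it contains a branch of a bubble on some $P\ni\ell$. It is *complete* if it covers all of $[L]$.

The *state* of $\ell$ is the set of letters $a$ for which no branch of the subgraph carries the triples $(\ell,a,\cdot)$. It equals $[q]$ if $\ell$ is not covered, and has at most one element otherwise. There are thus $q+2$ possible states. The states and the leaves determine the pattern.

An incomplete CCS has at most one leaf, because a path between two leaves crosses a whole lap. It also leaves all of $X$ or all of $Y$ uncovered, because a path from an $X$-branch to a $Y$-branch covers $Z$. A CCS is determined by its pattern and one junction. So the number $F$ of incomplete CCSs satisfies
$$F\le\mathrm{poly}\cdot2(s+1)(q+2)^{L-b}\le Q\,\mathrm{poly}.$$

**Upper bound on $k_0$.** A complete CCS misses at most $s$ samples. For large $L$, it therefore has
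$$p^*\ge\psi(s)\ge\rho^s(1-s/n_1)^s\ge\rho^s(1-s/q)\ge\rho/(2Q),$$
where we used $\rho^{-s}=2^{s/\gamma}\le Q/\rho$. When $k\ge2Q/\rho$, no complete CCS has $p^*\le\alpha/k$. Hence
$$k_0\le\max\{F,\lceil2Q/\rho\rceil\}\le Q\,\mathrm{poly}=2^{O(L\log L)}.$$

Since $n_1\ge q\ge L^4$, the threshold $\alpha/k_0$ is regular. An incomplete CCS has an uncovered $\ell$ and at most one leaf, so it misses between $q$ and $qs\le n_1$ samples. By (1), it has $p^*\le2^{1-q}\le\alpha/k_0$. No pruned search ever prunes it.

**Proof of (i).** Choose $f\in[q]^L$ and nonempty sets $E_\ell\subseteq[w_\ell]$. Let $S_{f,E}$ consist of all junctions, the branch agreeing with $f$ in each bubble, and the leaves $(\ell,j)$ with $j\notin E_\ell$.

This subgraph is connected, and it misses exactly the triples $(\ell,f_\ell,j)$ with $j\in E_\ell$. Every other vertex carries one of these triples, so $S_{f,E}$ is closed. The missed set determines $(f,E)$. The number of these CCSs is
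$$q^L\prod_\ell(2^{w_\ell}-1)\ge q^L2^s(1-1/L)^L\ge q^b\,Q^{1+\gamma}/4.\tag{3}$$

Combining (3) with Theorem 2(i) gives $k_0\ge Q/\mathrm{poly}$. So $\log k_0=(L-b)\log q+O(\log L)$, and $\mathrm{poly}$ is polylogarithmic in $k_0$. This proves the claims on $n$ and $p$, and (3) gives (i).

**Proof of (ii).** Let $i=(\ell,a,j)$ be the highest-numbered triple, and take $S=S_{f,E}$ with $f_\ell\ne a$. Then $i_S=i$. Every branch of $S$ that covers $\ell$ carries $i$, so every component of $S\setminus V_i$ is incomplete.

The parent of $S$ and all its nonempty ancestors are therefore incomplete. None of them is pruned, so CALDERA generates $S$. This applies to a fraction $1-1/q$ of the CCSs counted in (3). Theorem 2(i) gives $|\mathcal C|\le q^bQ^{1+\gamma}\,\mathrm{poly}$, which proves (ii).

**Proof of (iii).** Fix $c\le s$, and consider the CCSs missing exactly $c$ samples that the step search processes without pruning. They share the same $p^*$. When the last of them is processed, all have been visited and all satisfy $p^*\le\alpha/k$. There are therefore at most $k\le k_0$ of them.

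In total, at most $F+(s+1)k_0$ CCSs are left unpruned. The search visits at most $p\,(1+F+(s+1)k_0)\le p\,k_0\,\mathrm{poly}$ subgraphs. ∎

### S-1.5 Theorem 4: the exact growth rate

The function $\kappa$ is strictly increasing, since $\kappa'(\delta)=\log\frac{2(1-\delta)}{1-2\delta}$, and $\kappa(1/3)<1/2$. Taking $z=\delta$ shows that $\Phi\ge\kappa>0$.

**Proof of (i).** Fix $\delta'\in(\delta,1/3)$ and let $d=\lfloor\delta'n\rfloor$. For $d<x<n-d$,
$$\psi(x)\le\max\{\psi(d),2^{-n_1}\}=2^{-(\kappa(\delta')+o(1))n}.$$
For large $n$, all CCSs with such pattern sizes are testable, so there are at most $k_0$ of them. Lemma 1 and a direct count of patterns give
$$|\mathcal C|\le k_0+\sum_{c\le d}\min\left\{2p\binom nc,\ np(k_0+1)\binom dc\right\}.$$
Take logarithms, divide by $n$, and let $n\to\infty$. Then let $\delta'\downarrow\delta$.

**Construction for (ii).** We use a Bernoulli design, as in group testing [Aldridge et al., 2019]. Let $z>0$ attain the maximum defining $\Phi$. By continuity, some $\theta\in(z,1]$ satisfies $\theta H(z/\theta)=\Phi$. Put
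$$c=\lfloor zn\rfloor,\qquad\omega=\log\log n,\qquad\varepsilon=\omega/n,\qquad\mu=n/\sqrt\omega .$$
The star has $p'=\lceil\mu(1-\varepsilon)^{-c}\rceil=n^{1+o(1)}$ leaves, so $\mu\le p'(1-\varepsilon)^c\le\mu+1$.

Each sample is *active* with probability $\theta$. An active sample is not carried by the centre, and is carried by each leaf independently with probability $\varepsilon$. An inactive sample is carried by all vertices. The phenotype is an independent fair coin.

Condition on the phenotypes and on the set of $n'$ active samples. With probability tending to one, $n_1=(1/2+o(1))n$ and $n'=(\theta+o(1))n$, so that $\binom{n'}c=2^{(\Phi+o(1))n}$. Every CCS contains the centre, and is determined by the samples it misses.

**Few CCSs are testable.** Let $N_j$ be the number of CCSs missing exactly $j$ samples, where $c\le j\le n'$. A given set of $t$ leaves misses each active sample independently with probability $u_t=(1-\varepsilon)^t$. Using $\binom{n'}j\binom jc=\binom{n'}c\binom{n'-c}{j-c}$, we get
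$$\mathbb E N_j\le\frac{\binom{n'}c}{\binom jc}\sum_{t\ge0}\left[\binom{p'}tu_t^c\right]\left[\binom{n'-c}{j-c}u_t^{j-c}(1-u_t)^{n'-j}\right].$$
The first bracket is at most $(\mu+1)^t/t!$. The second is a binomial probability, so it is at most one. Hence
$$\mathbb EN_j\le e^{\mu+1}\binom{n'}c\Big/\binom jc .$$

For $j>\delta n$, this is at most $2^{(\Phi-\delta H(z/\delta)+o(1))n}\le2^{(\kappa+o(1))n}$. By Markov's inequality, with probability tending to one, at most $2^{(\kappa+o(1))n}$ CCSs miss more than $\delta n$ samples. All others have $p^*\ge\psi(\lfloor\delta n\rfloor)=2^{-(\kappa+o(1))n}$. Therefore $k_0\le2^{(\kappa+o(1))n}$.

**There are many CCSs.** Let $R$ be a set of $c$ active samples. The centre and the leaves that carry no element of $R$ form a CCS. Let $\bar R\supseteq R$ be the set it misses. An active sample outside $R$ lies in $\bar R$ with probability
$$\big(1-\varepsilon(1-\varepsilon)^c\big)^{p'}\le e^{-\varepsilon\mu}=\eta^2,\qquad\text{where }\eta=e^{-\sqrt\omega/2}\to0 .$$
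By Markov's inequality, $\Pr(|\bar R|>c+\eta n)\le\eta$. Applying it again, with probability at least $1-2\eta$, at least half of the sets $R$ satisfy $|\bar R|\le c+\eta n$.

Each such $\bar R$ arises from at most $\binom{c+\lfloor\eta n\rfloor}{c}=2^{o(n)}$ sets $R$. So $|\mathcal C|\ge\binom{n'}c2^{-o(n)}=2^{(\Phi-o(1))n}$. ∎

### S-1.6 Theorem 5: a polylogarithmic gain

All constants depend only on $\Delta$ and $\pi$. Put $r=1-\pi$. A connected set of $j$ vertices is covered by a walk of length $2(j-1)$ from any of its vertices. So a given vertex lies in at most $\Delta^{2j}$ connected sets of size at most $j$.

Let $B_1\ge1$ be a large constant, and take $B\ge B_1/r$. Let $t\ge1$ be the largest integer with $nr^t\ge B_1\Lambda$, and let $A\ge p$ be the number of connected sets of size at most $t$. Since $t\le\Lambda/\log(1/r)$, we have $A\le p\Delta^{2t}\le2^{B_0\Lambda}$, where $B_0$ does not depend on $B_1$.

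**Both quantities are at least $A$.** Let $S$ be connected with $|S|\le t$. Both $x_S$ and $n-x_S$ are binomial, with mean at least $\pi B_1\Lambda$. By Chernoff's bound, both are at least $\pi B_1\Lambda/2$, except with probability $2e^{-\pi B_1\Lambda/8}$. For $v\notin S$,
$$\Pr\big(I(v)\subseteq I(S)\big)=(1-\pi r^{|S|})^n\le e^{-\pi B_1\Lambda}.$$
Take $B_1$ large enough. By a union bound and (1), with probability at least $1-1/(2\Lambda)$, all $A$ sets are closed and satisfy $p^*\le\alpha/A$. On this event $k_0\ge A$.

Suppose a pruned search made fewer than $A$ visits. It would always have $k<A$, so it could prune none of these sets. Every CCS contained in one of them is again one of them. By rule 3, the search would then visit all $A$ sets, a contradiction.

**Larger connected sets.** For $u\ge1$, the number of connected sets of size $t+u$ is at most
$$(\Delta t+1)\,A\,\Delta^{2\Delta u}.\tag{4}$$
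To see this, root a spanning tree of such a set $S$. Choose a vertex whose subtree $T$ has at least $u$ vertices, while the subtree of each of its children has fewer. Then $|T|\le\Delta u$.

If $T=S$, there are at most $p\Delta^{2\Delta u}\le A\Delta^{2\Delta u}$ possibilities. Otherwise $S\setminus T$ is one of the $A$ small connected sets, and $T$ contains one of its at most $\Delta t$ neighbours. This proves (4).

**Upper bound on $|\mathcal C|$.** Fix an integer $c$ with $\Delta^{2\Delta}r^c\le1/2$. Let $N$ be the sum of $|S|$ over the connected sets that miss at least $c$ samples. A set of size $t+u$ does so with probability at most
$$(nr^{t+u})^c\le(B_1\Lambda/r)^c\,r^{cu}.$$
By (4),
$$\mathbb EN\le tA+(\Delta t+1)\,A\,(B_1\Lambda/r)^c\sum_{u\ge1}(t+u)2^{-u}=O(A\Lambda^{c+2}).$$
So $N=O(A\Lambda^{c+3})$ with probability at least $1-1/(2\Lambda)$.

At most $N$ CCSs miss $c$ or more samples. Grow any other CCS from a single vertex, adding one neighbour at a time, and stop as soon as fewer than $c$ samples are missed. The resulting set is either a single vertex, or a set counted in $N$ together with one neighbour. There are at most $p+\Delta N$ such sets, and each lies in at most $2^c$ CCSs. Hence
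$$|\mathcal C|\le N+2^c(p+\Delta N)=O(A\Lambda^{c+3})\le A\Lambda^B$$
for $B$ large enough. Both events hold together with probability at least $1-1/\Lambda$. ∎
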